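# Optimizing Contests for Unknown Personas via Round-Robin Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contest designs can be tuned on simulated contestants with private personas. We ask which contest is best for such a population, and how much the designer gains from knowing the persona distribution. We model a persona as a risk attitude and allow every prize rule that respects a fixed budget, including negative prizes. When the designer knows only an upper bound on absolute risk aversion, we find the best possible guarantee on total effort in closed form, for every number of contestants. It is attained by a round-robin contest with a finite entry fee, whose equilibrium is unique and is the same for every admissible population. Under a common constant absolute risk aversion (CARA), this contest is essentially the only optimum. When the designer knows the distribution of private CARA coefficients, the optimal shortfall from full surplus with $N$ contestants is asymptotic to $C/N$, and we determine $C$. A case study shows that winner-take-all contests with an entry fee, a reserve, and a shared prize can be arbitrarily far from optimal, however they are tuned.

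## 1. Introduction

A contest converts a fixed prize budget into effort. Entry fees can improve this conversion, because the fees paid by weak contestants raise the stakes for strong ones. With risk-neutral contestants there is no limit to this argument. Liu et al. (2018) show that total effort approaches the full surplus as the fee grows, and that no optimal contest exists unless losses are capped.

Human contestants depart from this theory (Huang et al. 2026). Wang and Zhang (2026) therefore optimize a contest on contestants simulated by a large language model (LLM). Each simulated contestant has a persona, drawn from survey data, that includes a risk tolerance. Their case study is our running example.

**Example 1 (Contest with Entry Fee and Reserve).** Three contestants have abilities uniform on $[1,2]$, and the budget is $V=120$. Each entrant pays a fee $E$. If the highest effort clears a reserve $\hat e$, that contestant receives $V$ and all fees. Otherwise each entrant receives a shared prize $S$. With losses capped at 300, the risk-neutral theory prescribes $E=300$. Wang and Zhang (2026) find that this design elicits almost no simulated effort. Their search over $(E,\hat e,S)$ returns the moderate fee $E=71.95$.

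This procedure needs a faithful model of the population, and it searches only three parameters. It leads to the following question:

> *Which contest is best when personas are private, and what is knowing their distribution worth?*

### 1.1. Main Contributions

**1.1.1. Modeling.** We treat a persona as a privately known utility function. The designer may use any prize rule whose net payout never exceeds the budget. The rule may be randomized, asymmetric, or dependent on messages. We compare a designer who knows only a bound on risk aversion with one who knows its distribution, as a perfect persona simulator would allow.

**1.1.2. Designs.** Theorem 1 solves the first designer's problem exactly. Efforts are converted to scores, and every pair of entrants settles a fixed fraction of their score difference. The same theorem solves the CARA version of the unlimited-liability problem of Liu et al. (2018): any positive risk aversion restores the existence of an optimal contest. Theorem 2 bounds the second designer's advantage for every $N$ and determines it to leading order as $N\to\infty$. That problem has two-dimensional private information.

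**1.1.3. Case study.** Proposition 1 bounds the effort in the contests of Example 1. The bound is independent of the budget and decays exponentially in the entry fee.

### 1.2. Related Works

**1.2.1. Negative prizes.** The closest results are those of Liu et al. (2018) and Huang et al. (2026), who derive optimal contests under a cap on losses. Hammond et al. (2019) study fees that augment the prize, and Liu and Lu (2023) study rewards and punishments by rank. These optimality results assume risk neutrality.

**1.2.2. Risk attitudes in contests.** Fibich et al. (2006) analyze a given all-pay auction with risk-averse bidders. Risk aversion is known to favor spreading the budget over several prizes, both in large contests (Olszewski and Siegel 2020) and when abilities are known (Letina et al. 2023). Ryvkin and Wu (2026) find rank prizes for loss-averse contestants that are robust to the cost function. To our knowledge, the optimum over all budget-feasible prize rules, with private abilities and risk-averse contestants, has not been determined, even for a common risk attitude.

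**1.2.3. Mechanism design and risk sharing.** In optimal auctions for risk-averse buyers (Matthews 1983, Maskin and Riley 1984), and in the reduction of Dughmi and Peres (2012), the principal can insure the agents. Our designer cannot, because the budget holds in every outcome.

We use several classical ideas. Virtual types come from Myerson (1981) and Baron and Myerson (1982). Charging each agent's bonus equally to the others is the device of d'Aspremont and Gérard-Varet (1979), and Falkinger (1996) uses a payment of the same form. Pricing risk by a common density and sharing it in proportion to risk tolerance go back to Borch (1962) and Wilson (1968). Our contribution is to identify the optimal contests and to prove matching bounds over all prize rules.

Section 2 states the model. Sections 3 and 4 treat the two designers, Section 5 returns to Example 1, and Section 6 concludes. The Appendix lists the assumptions, and the supplemental material contains the proofs.

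## 2. Problem Formulation

### 2.1. Contestants and Personas

There are $N\ge2$ contestants. Contestant $i$ has an ability $t_i\in[a,b]$ and a *persona* $u_i$, which is a twice continuously differentiable function on $\mathbb R$ with $u_i'>0$. Effort $e_i\ge0$ and net prize $v_i$ give utility $u_i(v_i-e_i/t_i)$.

The types $(t_i,u_i)$ are private, independent, and identically distributed. We call their law the *population*. Abilities have a known distribution $F$ with density $f$, and the virtual ability is
$$J(t)=t-\frac{1-F(t)}{f(t)}.$$

The CARA persona with coefficient $r>0$ ranks lotteries by the certainty equivalent
$$C_r(Z)=-\frac1r\log\mathbb E[\mathrm e^{-rZ}].$$
Let $\mathcal U_r$ be the set of personas with $-u''/u'\le r$ everywhere. It includes risk-neutral and risk-seeking personas. By Pratt (1964), for bounded $Z$,
$$\mathbb E[u(Z)]\ge u(C_r(Z))\quad\text{if }u\in\mathcal U_r. \tag{1}$$
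The reverse inequality holds if $-u''/u'\ge r$ everywhere.

### 2.2. Contests

Contestants act simultaneously. Each either stays out, with zero effort and zero net prize, or enters with an effort and a message. A *contest* assigns real net prizes as measurable functions of these actions and an independent lottery, subject to
$$\sum_{i=1}^N v_i\le V\quad\text{in every outcome}, \tag{2}$$
where $V>0$. Net prizes include any fees.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed or asymmetric, in which every type plays a best response. The designer maximizes expected total effort $R=\sum_i\mathbb E[e_i]$. As in Example 1, unspent budget has no value, and an effort cannot depend on rivals' reports. We call $bV$ the *full surplus*.

## 3. Persona-Robust Design

In this section the designer knows only that all personas lie in $\mathcal U_r$.

### 3.1. Technical Challenges

The designer would like to pay large bonuses to rare, very able contestants. By (2), the rivals must finance these bonuses, and they need compensation for the resulting risk. Revenue equivalence therefore fails, and the joint law of the prizes matters. In addition, a contestant who stays out withdraws part of this financing. This changes everyone else's incentives and could create further equilibria.

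### 3.2. Round-Robin Contest

Set $s=r/(N-1)$. Let $\nu\in(0,b)$ solve
$$\mathbb E\Big[\max\Big\{\frac{J(t)}{\nu},1\Big\}\Big]=\mathrm e^{sV/N},\qquad t\sim F. \tag{3}$$
The left side decreases continuously and strictly from $\infty$ to $1$ on $(0,b]$, so $\nu$ is unique. Define
$$x^*(t)=\frac1s\log\max\Big\{\frac{J(t)}\nu,1\Big\},\qquad R_N^*(r)=N\,\mathbb E[J(t)x^*(t)]. \tag{4}$$

Let $\bar x=x^*(b)$. The effort needed for a *score* $z\in[0,\bar x]$ is
$$c(z)=\int_0^z\tau(z')\,dz',\qquad \tau(z)=J^{-1}\big(\max\{\nu \mathrm e^{sz},J(a)\}\big).$$
Thus effort $e_i$ earns the score $z_i=c^{-1}(\min\{e_i,c(\bar x)\})$. The *round-robin contest* pays each entrant
$$v_i=\frac VN+\frac1{N-1}\sum_{j\ne i,\ j\text{ enters}}(z_i-z_j). \tag{5}$$
The pairwise payments cancel, so (2) holds. The contest can be run with nonnegative gross prizes and the entry fee
$$E^*=\bar x-V/N.$$

### 3.3. Optimality

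**Theorem 1.** *Suppose Assumption 1 in the Appendix holds, and let $r>0$.*

*(i) For every population with personas in $\mathcal U_r$, the round-robin contest has an equilibrium that is unique up to null sets. All contestants enter, ability $t$ exerts effort $c(x^*(t))$, and $R=R_N^*(r)$.*

*(ii) If every persona is CARA with coefficient $r$, then $R\le R_N^*(r)$ in every equilibrium of every contest. Equality requires that, almost surely,*
$$v_i=\frac VN+x^*(t_i)-\frac1{N-1}\sum_{j\ne i}x^*(t_j)+d_i$$
*for constants $d_i$ that sum to zero.*

Hence $R^*_N(r)$ is the largest effort that can be guaranteed for all populations in $\mathcal U_r$. This holds whether the designer counts on the best equilibrium or the worst. In part (i), a contestant's persona and ability may be arbitrarily dependent. The prizes in part (ii) take a continuum of values, so no contest with a finite list of prizes by rank attains the optimum.

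Part (i) rests on a separation. Under full entry, a contestant's effort shifts her payoff by a sure amount, so her persona affects only whether she enters. Equation (3) makes entry with zero effort just acceptable to the most risk-averse persona. For part (ii), we tilt each ability distribution by $\max\{J/\nu,1\}$. The budget constraint survives this change of measure, and relative entropy bounds its effect on certainty equivalents.

**Corollary 1.** *Under Assumption 1, as $\epsilon=rV/(N(N-1))\to0$ with $F$ fixed,*
$$bV-R_N^*(r)\sim\frac43V\sqrt{\frac{b\,\epsilon}{f(b)}},\qquad E^*\sim2\sqrt{\frac{(N-1)V}{N\,r\,b f(b)}}.$$

As $r\to0$, the shortfall vanishes like $\sqrt r$ and the fee grows like $1/\sqrt r$. This gives the rate at which the exploding fees of Liu et al. (2018) appear. For fixed $r$ and $N\to\infty$, the fee stays bounded while effort still approaches the full surplus.

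## 4. Efficiency Enhancement: Screening Personas

Now let personas be CARA with private coefficients $r_i\in[\underline r,\bar r]$, independent of abilities. The designer knows their distribution $G$, with density $g$. Let $R_N(G)$ be the supremum of $R$ over all contests and their equilibria. Define
$$\psi(r)=r+\frac{G(r)}{g(r)},\qquad r_{\rm har}=\frac1{\mathbb E[1/r_i]},\qquad r_G=\frac1{\mathbb E[1/\psi(r_i)]}.$$
We have $\psi(r_i)>r_i$ almost surely, and $\psi(r_i)$ is nonconstant with mean $\bar r$. By Jensen's inequality, $r_{\rm har}<r_G<\bar r$.

**Theorem 2.** *Suppose Assumptions 1 and 2 in the Appendix hold.*

*(i) For every $N\ge2$, $\;R_N^*(\bar r)\le R_N(G)\le R_N^*(r_{\rm har})$.*

*(ii) With $F$, $G$, and $V$ fixed,*
$$\lim_{N\to\infty}N\big(bV-R_N(G)\big)=\frac43V\sqrt{\frac{bV r_G}{f(b)}}.$$

By Corollary 1, the persona-robust design has the same limit with $\bar r$ in place of $r_G$. In a large contest, knowing the persona distribution therefore multiplies the shortfall by exactly $\sqrt{r_G/\bar r}$.

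The contest that attains this limit lets each entrant choose how much of the rivals' bonuses to underwrite, in return for a premium. To leading order, persona $r$ takes a share proportional to $1/\psi(r)$, where efficient risk sharing would use $1/r$. The upper bound shows that no joint screening of ability and persona improves the leading term.

## 5. Case Study: Entry Fee, Reserve, and Shared Prize

### 5.1. Optimal Design

In Example 1, $J(t)$ is uniform on $[0,2]$. Write $\nu=2\mathrm e^{-\omega}$. Then (3) and (4) become
$$\cosh\omega=\mathrm e^{sV/N},\qquad R_N^*(r)=V\,\frac{\omega-\frac12(1-\mathrm e^{-2\omega})}{\log\cosh\omega},\qquad E^*=\frac\omega s-\frac VN.$$

**Table 1. Optimal Contest for $N=3$ and $V=120$**

| Risk aversion $r$ | $\to0$ | 0.001 | 0.005 | 0.01 | 0.02 | 0.05 |
|---|---|---|---|---|---|---|
| Entry fee $E^*$ | $\infty$ | 361.3 | 141.9 | 90.7 | 55.5 | 26.3 |
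| Total effort $R_3^*(r)$ | 240 | 212.3 | 187.3 | 173.4 | 158.7 | 141.1 |

*Note.* The entries evaluate the formulas above. The coefficients are illustrative and are not fitted to data.

Suppose that $r_i$ is uniform on $[0.005,0.02]$. Then $r_{\rm har}>0.01$, and $R_N^*$ is nonincreasing by Theorem 1. Theorem 2(i) therefore places $R_3(G)$ between 158.7 and 173.4, so perfect knowledge of this population adds less than 10% to effort. For large $N$, it reduces the shortfall by about 12%, since $r_G=0.03/\log 7$.

### 5.2. Limits of the Three-Parameter Family

Consider the contests of Example 1 with arbitrary $N$, $V$, and $F$, and with ties broken uniformly.

**Proposition 1.** *Suppose that every persona satisfies $-u''/u'\ge r>0$. For all $E\ge0$, $\hat e$, and $S$, every symmetric equilibrium satisfies*
$$R\le\frac{2b}{r}\,\mathrm e^{-rE}.$$

Large fees thus force effort to collapse. In Example 1 with $r=0.02$ and $E=300$, total effort is below $0.5$.

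Tuning the three parameters cannot close the gap to the optimum. Paying $V/N$ to anyone who exerts $aV/N$ is a feasible contest, so $R^*_N(r)\ge aV$. For CARA contestants, symmetric equilibria of the three-parameter family therefore attain at most a fraction $2b/(arV)$ of the optimum. This fraction vanishes as the budget grows.

**Remark 1.** Risk aversion can produce a moderate optimal fee and a collapse at high fees, as in Wang and Zhang (2026). It cannot produce their simulated total effort of 315.83. Their optimized design satisfies (2). With concave utilities, the option to stay out and Jensen's inequality give $\mathbb E[e_i]\le b\,\mathbb E[v_i]$, so $R\le bV=240$ in every equilibrium. An expected effort above 240 needs another ingredient, such as risk seeking, a taste for winning, or mistakes.

## 6. Concluding Remarks

One number, an upper bound on risk aversion, suffices to design a contest whose equilibrium does not depend on the personas and whose guarantee cannot be improved. In a large contest, the gain from knowing a CARA population is governed by one further number, $r_G$.

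Our personas capture risk attitudes only, and contestants play an equilibrium. We have not tested the round-robin contest on people or on LLM agents. The exact value of $R_N(G)$ at fixed $N$ remains open, and we do not claim a unique equilibrium for the contest in Theorem 2(ii). The optimum under a binding cap on losses is also open.

## Appendix. Assumptions

**Assumption 1 (Abilities).** $0<a<b<\infty$, the density $f$ is positive and continuously differentiable on $[a,b]$, and $J$ is strictly increasing.

**Assumption 2 (Personas).** Personas are CARA, with $r_i$ independent of $t_i$. The density $g$ is positive and continuous on $[\underline r,\bar r]$, where $0<\underline r<\bar r<\infty$, and $\psi$ is nondecreasing.

---

# Supplemental Material

## EC.1. Technical Lemmas

In this section, Assumption 1 holds and personas are CARA. The coefficients $r_i\in[\underline r,\bar r]\subset(0,\infty)$ are independent of abilities and may be deterministic. Fix a contest and an equilibrium.

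Let $A_i$ be contestant $i$'s action and let $\mathcal I_i=\sigma(t_i,r_i,A_i)$. These $\sigma$-algebras are independent. For an action $A$ with effort $e(A)$, let $X_i(A,r)\in[-\infty,\infty)$ be the certainty equivalent $C_r$ of the net prize from playing $A$ against the rivals' strategies. Define
$$U_i(t,r)=\max_A\Big\{X_i(A,r)-\frac{e(A)}t\Big\},\qquad x_i=X_i(A_i,r_i),\qquad y_i=r_i(x_i-v_i).$$
The function $U_i$ is finite, nondecreasing in $t$, and nonincreasing in $r$. It is nonnegative because staying out is allowed. Writing $U_i$ for $U_i(t_i,r_i)$, we have
$$x_i=U_i+e_i/t_i\ge0,\qquad \mathbb E[\mathrm e^{y_i}\mid\mathcal I_i]=1. \tag{EC.1}$$

It follows that $\mathbb E[\mathrm e^{-r_iv_i}]\le1$, so each negative part $v_i^-$ is integrable. By (2), each $v_i$ is then integrable. Since $0\le x_i\le\mathbb E[v_i\mid\mathcal I_i]$, so are $x_i$, $y_i$, and $U_i$.

**Lemma EC.1.** *For any $\nu\in(0,b)$, let $w_i=\max\{J(t_i)/\nu,1\}$. Then*
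$$\frac R\nu\le\sum_i\mathbb E[w_ix_i]-\sum_i\mathbb E[U_i\mathbf 1\{t_i\le\nu\}].$$

*Proof.* If $t_i\le\nu$, then $w_i=1$ and $e_i=t_i(x_i-U_i)\le\nu(w_ix_i-U_i)$.

For the other abilities, set $t'=\max\{\nu,a\}$ and condition on $r_i=r$. The function
$$W(t)=tU_i(t,r)=\max_A\{tX_i(A,r)-e(A)\}$$
is finite, convex, nondecreasing, and nonnegative. It has $x_i$ as a subgradient at $t_i$. Hence, almost surely on $\{t_i>t'\}$, we have $x_i=W'(t_i)$ and
$$e_i=t_iW'(t_i)-W(t_i)\le t_iW'(t_i)-\int_{t'}^{t_i}W'(t)\,dt.$$
By Fubini's theorem,
$$\mathbb E[e_i\mathbf 1\{t_i>t'\}\mid r_i]\le\int_{t'}^bJ(t)W'(t)f(t)\,dt\le\nu\,\mathbb E[w_ix_i\mathbf 1\{t_i>t'\}\mid r_i].$$
Take expectations, add the two parts, and sum over $i$. ∎

**Lemma EC.2.** *We have $R\le R_N^*(r_{\rm har})$. If the $r_i$ are deterministic and equality holds, the prizes have the form in Theorem 1(ii).*

*Proof.* Define $s$, $\nu$, and $x^*$ as in Section 3.2 with $r=r_{\rm har}$. Set
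$$q_i=\mathrm e^{-sV/N}w_i,\qquad Q=\prod_jq_j,\qquad Q_{-i}=\prod_{j\ne i}q_j.$$
These variables are positive and bounded, and they have mean one by (3). Let
$$I=\mathbb E[q_i\log q_i]=s\,\mathbb E[q_ix^*(t_i)]-sV/N.$$

For $q>0$ and real $y$, we have $qy\le q\log q-q+\mathrm e^y$, with equality only when $y=\log q$. Apply this to $Q_{-i}$ and $y_i$. Since $Q_{-i}$ is independent of $\mathcal I_i$, (EC.1) gives
$$\mathbb E[Q_{-i}y_i\mid\mathcal I_i]\le(N-1)I.$$
Multiply by $q_i/r_i$ and take expectations. Because $r_i$ and $t_i$ are independent,
$$\mathbb E[q_ix_i]-\mathbb E[Qv_i]\le(N-1)I/r_{\rm har}=I/s.$$
Summing over $i$ and using (2),
$$\sum_i\mathbb E[q_ix_i]\le V+NI/s=N\,\mathbb E[q_1x^*(t_1)].$$
Lemma EC.1 now gives $R\le N\nu\,\mathbb E[w_1x^*(t_1)]$. This equals $R_N^*(r_{\rm har})$, because $\nu w_1=J(t_1)$ whenever $x^*(t_1)>0$.

Equality forces $y_i=\log Q_{-i}$ and $\sum_iv_i=V$ almost surely. With deterministic coefficients, the first condition reads
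$$v_i=\frac VN+x_i-\frac1{N-1}\sum_{j\ne i}x^*(t_j).$$
The second then gives $\sum_i(x_i-x^*(t_i))=0$. The summands are independent, so each is almost surely a constant $d_i$. ∎

The next two lemmas use the nonnegative functions
$$h(y)=\mathrm e^y-1-y,\qquad \ell(y)=y\mathrm e^y-\mathrm e^y+1.$$

**Lemma EC.3.** *Under Assumption 2, let $\kappa_i=G(r_i)/(r_ig(r_i))$. Then*
$$\mathbb E[U_i\mid t_i]\ge\mathbb E[\kappa_i\ell(y_i)/r_i\mid t_i].$$

*Proof.* Fix a type $(t,r)$ with $r>\underline r$ and a best response $A$. Let $y=r(X_i(A,r)-v_i)$, where $v_i$ is the prize from playing $A$, so that $\mathbb E[\mathrm e^y]=1$. For $\lambda<1$ close to one, type $(t,\lambda r)$ can also play $A$. Therefore
$$U_i(t,\lambda r)-U_i(t,r)\ge-\frac{\log\mathbb E[\mathrm e^{\lambda y}]}{\lambda r}\ge\frac{\mathbb E[\mathrm e^y-\mathrm e^{\lambda y}]}{\lambda r}.$$
As $\lambda\uparrow1$, the quotient $(\mathrm e^y-\mathrm e^{\lambda y})/(1-\lambda)$ increases to $y\mathrm e^y$, and it is at least $\mathrm e^y-1$. Divide by $(1-\lambda)r$ and use monotone convergence. Wherever the derivative exists,
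$$-\partial_rU_i(t,r)\ge\mathbb E[y\mathrm e^y]/r^2=\mathbb E[\ell(y)]/r^2.$$

Since $U_i(t,\cdot)$ is nonincreasing and nonnegative, it is differentiable almost everywhere and $U_i(t,r)\ge\int_r^{\bar r}(-\partial_\rho U_i(t,\rho))\,d\rho$. Integrating against $g$ gives
$$\mathbb E[U_i(t,r_i)]\ge\int_{\underline r}^{\bar r}G(r)\,(-\partial_rU_i(t,r))\,dr.$$
Insert the derivative bound, averaged over the equilibrium action. ∎

**Lemma EC.4.** *If $\kappa\ge0$, $0\le\eta<1/2$, and $z\ge-\eta$, then for all real $y$,*
$$zy-h(y)-\kappa\ell(y)\le\frac{z^2}{2(1+\kappa)(1-2\eta)}.$$

*Proof.* Let $y_0=\log(1-\eta)\in(-1,0]$. The left side has derivative $z+1-\mathrm e^y-\kappa y\mathrm e^y$, which is nonnegative for $y\le y_0$. It therefore suffices to consider $y\ge y_0$. On this range,
$$h''(y)\ge1-\eta,\qquad \ell''(y)=(1+y)\mathrm e^y\ge(1-\eta)\big(1+\log(1-\eta)\big)\ge1-2\eta.$$
Both functions and their first derivatives vanish at zero, so $h(y)+\kappa\ell(y)\ge(1+\kappa)(1-2\eta)y^2/2$. Maximize the resulting quadratic. ∎

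Finally, Assumption 1 gives $J(b)=b$ and $J'(b)=2$. Near $b$, the variable $J(t)$ thus has a continuous density that tends to $f(b)/2$. For $m\ge1$, as $\Delta\downarrow0$,
$$M_m(\Delta):=\mathbb E\big[\big((J(t)-b+\Delta)^+\big)^m\big]\sim\frac{f(b)\,\Delta^{m+1}}{2(m+1)}. \tag{EC.2}$$
In particular, $M_2/M_1\sim2\Delta/3$.

## EC.2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Part (ii) is Lemma EC.2 with $r_i=r$. We prove part (i).

**Choice of score.** Efforts above $c(\bar x)$ are strictly dominated, so an entrant chooses a score $z\in[0,\bar x]$ and exerts $c(z)$. Set $z_j=0$ for contestants who stay out. If $n$ rivals enter, an entrant with ability $t$ has net payoff
$$\frac VN+\frac n{N-1}z-\frac{c(z)}t-\frac1{N-1}\sum_{j\ne i}z_j. \tag{EC.3}$$
The function $\tau=c'$ is continuous and has the following properties:

- $\tau(z)>t$ for $z>x^*(t)$.
- $\tau(z)\le t$ for $0<z<x^*(t)$, strictly if $t>a$.
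- $\tau(x^*(t))=t$ if $x^*(t)>0$.

Hence scores above $x^*(t)$ are strictly dominated. If all rivals enter, $x^*(t)$ maximizes (EC.3) in every outcome, and it is the only maximizer when $t>a$.

**Entry.** Suppose that $z_j\le x^*(t_j)$ for all rivals, as must hold in equilibrium. Entering with zero effort gives $Z_i=V/N-\sum_{j\ne i}z_j/(N-1)$. By independence and (3),
$$C_r(Z_i)=\frac VN-\frac1r\sum_{j\ne i}\log\mathbb E[\mathrm e^{sz_j}]\ge0. \tag{EC.4}$$
Equality holds only if $z_j=x^*(t_j)$ almost surely for all $j\ne i$. By (1), every persona in $\mathcal U_r$ weakly prefers entry, and strictly so if (EC.4) is strict. In particular, full entry with scores $x^*(t_i)$ is an equilibrium.

**Uniqueness.** Suppose that contestant $i$ stays out with positive probability in some equilibrium. Then (EC.4) is an equality, so each rival $j$ chooses $x^*(t_j)$ almost surely. Since $\nu<b$, we have $x^*(t_j)>0$ with positive probability. For such a type of $j$, the left derivative of expected utility with respect to the score, at $x^*(t_j)$, is
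$$\mathbb E\Big[u_j'(\text{net payoff})\Big(\frac n{N-1}-1\Big)\Big].$$
This is negative, because $j$ faces $n<N-1$ entering rivals with positive probability. A slightly lower score is then strictly better, which is a contradiction. Hence all contestants enter almost surely, and the first step determines their scores.

**Total effort.** For $z>0$ and $t'\in[a,b]$, we have $\tau(z)\le t'$ if and only if $z\le x^*(t')$. Fubini's theorem gives
$$tx^*(t)-c(x^*(t))=\int_0^{x^*(t)}(t-\tau(z))\,dz=\int_a^tx^*(t')\,dt'.$$
Taking expectations yields $\mathbb E[c(x^*(t))]=\mathbb E[J(t)x^*(t)]$. ∎

*Proof of Corollary 1.* Let $\Delta=b-\nu$ and $\varphi=(J(t)-\nu)^+/\nu$. Equation (3) says that $\log(1+\mathbb E[\varphi])=\epsilon$. Hence $\Delta\to0$, and (EC.2) gives $\Delta\sim2\sqrt{b\epsilon/f(b)}$. Since $0\le\varphi\le\Delta/\nu$ and $\mathbb E[\varphi]=O(\Delta^2)$,
$$\frac{R_N^*(r)}V=\frac{\nu\,\mathbb E[(1+\varphi)\log(1+\varphi)]}{\log(1+\mathbb E[\varphi])}=\nu+\frac{M_2}{2M_1}+O(\Delta^2)=b-\frac23\Delta+o(\Delta).$$
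Also $E^*=(\log(b/\nu)-\epsilon)/s\sim\Delta/(bs)$. Substituting for $\Delta$ gives both claims. ∎

## EC.3. Proof of Theorem 2

Part (i) follows from Theorem 1(i) and Lemma EC.2. For part (ii), take $N$ large and set
$$D=2\sqrt{\frac{bVr_G}{f(b)}},\qquad \nu=b-\frac DN,\qquad M_m=M_m(D/N).$$
We must show that $N(bV-R_N(G))\to2VD/3$.

### EC.3.1. Upper Bound on Effort

Fix any contest and equilibrium. With $w_i$ as in Lemma EC.1, let $\varphi_i=w_i-1$ and $\bar\varphi=\mathbb E[\varphi_i]=O(N^{-2})$. Set
$$\eta=(N-1)\bar\varphi,\qquad Z_i=\sum_{j\ne i}(\varphi_j-\bar\varphi),\qquad Q=1-\eta+\sum_j\varphi_j.$$
Then $\eta=O(1/N)$, $Q>0$, and $\mathbb E[Q]=1+\bar\varphi$. For every $i$ we have $Q=w_i+Z_i$. The variable $Z_i\ge-\eta$ is bounded, has mean zero, and is independent of $\mathcal I_i$.

Using $x_i=v_i+y_i/r_i$ and (2),
$$\sum_i\mathbb E[w_ix_i]=\sum_i\mathbb E[Qx_i]\le V(1+\bar\varphi)+\sum_i\mathbb E\big[(w_i+Z_i)y_i/r_i\big].$$
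By (EC.1), $\mathbb E[y_i\mid\mathcal I_i]=-\mathbb E[h(y_i)\mid\mathcal I_i]\le0$. As $w_i\ge1$, this gives $\mathbb E[w_iy_i/r_i]\le-\mathbb E[h(y_i)/r_i]$.

Let $\tilde\kappa_i=\kappa_i\mathbf 1\{t_i\le\nu\}$. Lemmas EC.1 and EC.3, followed by Lemma EC.4 and independence, give
$$
\begin{aligned}
\frac R\nu&\le V(1+\bar\varphi)+\sum_i\mathbb E\Big[\frac{Z_iy_i-h(y_i)-\tilde\kappa_i\ell(y_i)}{r_i}\Big]\\
&\le V(1+\bar\varphi)+\frac{N\,\mathbb E[Z_1^2]}{2(1-2\eta)}\;\mathbb E\Big[\frac1{r_1(1+\tilde\kappa_1)}\Big].
\end{aligned}
$$
Since $r_1(1+\kappa_1)=\psi(r_1)$, the last expectation equals $F(\nu)/r_G+(1-F(\nu))/r_{\rm har}$, which tends to $1/r_G$. Moreover, $\mathbb E[Z_1^2]\le NM_2/\nu^2$. By (EC.2) and the choice of $D$,
$$R\le bV-\frac{VD}N+\frac{f(b)D^3}{12\,b\,r_GN}+o(1/N)=bV-\frac{2VD}{3N}+o(1/N).$$
The remainder does not depend on the contest or the equilibrium.

### EC.3.2. Matching Contest

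**Prize rule.** Fix $\gamma>VD/(3b)$. Define
$$\mu=\frac{V-\gamma/N}N,\qquad x(t)=\frac{\mu\,(J(t)-\nu)^+}{M_1},\qquad \sigma^2=\frac{\operatorname{Var}(x(t))}{N-1}.$$
The function $x$ is nondecreasing and has mean $\mu$. By (EC.2), it is bounded uniformly in $N$, and
$$N^2\sigma^2\to\frac{8V^2}{3f(b)D}=\frac{2VD}{3b\,r_G}. \tag{EC.5}$$

Let $\alpha(r)=r_G/\psi(r)$. This function is positive, continuous, and nonincreasing, with $\mathbb E[\alpha(r_i)]=1$. Let
$$p_0(r)=\frac12\Big(r\alpha(r)^2+\int_r^{\bar r}\alpha(\rho)^2\,d\rho\Big).$$
Then $\mathbb E[p_0(r_i)]=\frac12\mathbb E[\psi(r_i)\alpha(r_i)^2]=r_G/2$.

Each entrant reports a pair $(\hat t_i,\hat r_i)\in[a,b]\times[\underline r,\bar r]$ and is asked to exert
$$e(\hat t_i)=\hat t_ix(\hat t_i)-\int_a^{\hat t_i}x(t)\,dt.$$
If anyone stays out or exerts a different effort, all prizes are zero. Otherwise, write
$$\xi_j=x(\hat t_j)-\mu,\qquad \alpha_j=\alpha(\hat r_j),\qquad \bar\alpha_{ij}=\frac1{N-2}\sum_{l\ne i,j}\alpha_l,$$
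and pay
$$v_i=x(\hat t_i)+p(\hat r_i)-(\alpha_i\Xi_i+Y_i), \tag{EC.6}$$
where
$$\Xi_i=\frac1{N-1}\sum_{j\ne i}\xi_j,\qquad Y_i=\frac1{N-1}\sum_{j\ne i}\Big[(1-\bar\alpha_{ij})\xi_j+\sigma^2\Big(p_0(\hat r_j)-\frac{r_G}2\Big)\Big].$$
The premium $p$ is defined in (EC.8) below. Neither $\Xi_i$ nor $Y_i$ depends on $p$ or on contestant $i$'s report.

**Cost of risk.** Suppose that the rivals are truthful, and drop the index $i$. The variables $\Xi$ and $Y$ have mean zero and are bounded uniformly in $N$. Also $\mathbb E[\Xi^2]=\sigma^2$.

Both $\mathbb E[\xi_j^2]$ and $\mathbb E[\xi_j^4]$ are $O(1/N)$. For uniformly bounded constants $\beta_j$, independence gives
$$\mathbb E\Big[\Big(\sum_j\beta_j\xi_j\Big)^4\Big]\le\sum_j\beta_j^4\,\mathbb E[\xi_j^4]+3\Big(\sum_j\beta_j^2\,\mathbb E[\xi_j^2]\Big)^2=O(1).$$
Moreover, $\mathbb E[(1-\bar\alpha_{ij})^2]=O(1/N)$, and the part of $Y$ involving $p_0$ is uniformly $O(N^{-2})$. Conditioning on the personas, we obtain
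$$\|\Xi\|_4+\|Y\|_4=O(N^{-1}),\qquad\|Y\|_2=O(N^{-3/2}).$$

For $\beta\in[\alpha(\bar r),\alpha(\underline r)]$ and $r\in[0,\bar r]$, let $L=\beta\Xi+Y$. Let $\operatorname{Cov}_r$ denote covariance under the density $\Lambda=\mathrm e^{rL}/\mathbb E[\mathrm e^{rL}]$. Because $L$ is uniformly bounded, $\|\Lambda-1\|_2=O(\|L\|_2)=O(1/N)$. By Hölder's inequality, this change of measure alters the means of $\Xi$ and $L$ by $O(N^{-2})$ and their second moments, including the mixed one, by $O(N^{-3})$. Hence, uniformly in $\beta$ and $r$,
$$\operatorname{Cov}_r(\Xi,L)=\beta\sigma^2+O(N^{-5/2}),\qquad\operatorname{Cov}_r(L,L)=\beta^2\sigma^2+O(N^{-5/2}).$$

The cost of bearing $L$ is $\pi(\beta,r)=r^{-1}\log\mathbb E[\mathrm e^{rL}]$. Write $\pi_r$ for its partial derivative in $r$. The function $r\mapsto\log\mathbb E[\mathrm e^{rL}]$ and its derivative vanish at zero, and its second derivative is $\operatorname{Cov}_r(L,L)$. Therefore
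$$
\begin{aligned}
\pi(\beta,r)&=\frac1r\int_0^r(r-\rho)\operatorname{Cov}_\rho(L,L)\,d\rho=\tfrac12r\beta^2\sigma^2+O(N^{-5/2}),\\
\pi_r(\beta,r)&=\frac1{r^2}\int_0^r\rho\operatorname{Cov}_\rho(L,L)\,d\rho=\tfrac12\beta^2\sigma^2+O(N^{-5/2}).
\end{aligned}
$$
In particular, $\pi_r\ge0$. Differentiating $\partial_\beta\pi=\mathbb E[\Lambda\Xi]$ in $r$ and using (EC.5) shows that, for large $N$,
$$\partial_\beta\pi_r(\beta,r)=\operatorname{Cov}_r(\Xi,L)>0. \tag{EC.7}$$
Define the premium by
$$p(r)=\pi(\alpha(r),r)+\int_r^{\bar r}\pi_r(\alpha(\rho),\rho)\,d\rho. \tag{EC.8}$$
The estimates above give $p(r)=\sigma^2p_0(r)+O(N^{-5/2})$, uniformly in $r$.

**Budget.** For each $j$, we have $\sum_{i\ne j}(\alpha_i+1-\bar\alpha_{ij})=N-1$. Summing (EC.6) and using (EC.5) gives, uniformly over all reports,
$$\sum_iv_i=N\mu+\frac{N\sigma^2r_G}2+\sum_i\big(p(\hat r_i)-\sigma^2p_0(\hat r_i)\big)=V-\frac1N\Big(\gamma-\frac{VD}{3b}\Big)+o(1/N).$$
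Thus (2) holds for large $N$.

**Incentives.** Against truthful rivals, type $(t,r)$ reporting $(\hat t,\hat r)$ has certainty equivalent
$$\Big[x(\hat t)-\frac{e(\hat t)}t\Big]+\big[p(\hat r)-\pi(\alpha(\hat r),r)\big].$$
Under truthful reporting, the brackets equal $t^{-1}\int_a^tx(t')\,dt'$ and $\int_r^{\bar r}\pi_r(\alpha(\rho),\rho)\,d\rho$. Both are nonnegative, so neither staying out nor exerting a mismatched effort is profitable. Misreporting lowers the two brackets by
$$\frac1t\int_t^{\hat t}\big(x(\hat t)-x(t')\big)\,dt'\qquad\text{and}\qquad\int_r^{\hat r}\big(\pi_r(\alpha(\rho),\rho)-\pi_r(\alpha(\hat r),\rho)\big)\,d\rho.$$
The first quantity is nonnegative because $x$ is nondecreasing. The second is nonnegative by (EC.7), because $\alpha$ is nonincreasing. Truthful entry is therefore an exact equilibrium.

**Total effort.** In this equilibrium,
$$R=N\,\mathbb E[J(t)x(t)]=N\mu\Big(\nu+\frac{M_2}{M_1}\Big)=\Big(V-\frac\gamma N\Big)\Big(b-\frac D{3N}+o(1/N)\Big).$$
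Hence $\limsup_N N(bV-R_N(G))\le VD/3+b\gamma$. Letting $\gamma\downarrow VD/(3b)$ gives $2VD/3$, which matches Section EC.3.1. ∎

## EC.4. Proof of Proposition 1

All efforts that fail to clear the reserve give the same prize lottery. An entrant who does not clear it therefore exerts zero effort.

Consider an entrant who clears the reserve and wins with conditional probability $P_i$. She weakly prefers her action to staying out. By the reverse form of (1), her net payoff $Z$ satisfies $\mathbb E[\mathrm e^{-rZ}]\le1$, conditionally on her type and action. When she loses, $Z=-E-e_i/t_i$. Thus $(1-P_i)\,\mathrm e^{r(E+e_i/t_i)}\le1$, which gives
$$e_i\le\frac br\,\phi(P_i),\qquad\phi(p)=\Big(\log\frac1{1-p}-rE\Big)^+.$$

Let $\tilde e_i=e_i$ if $i$ enters and clears the reserve, and let $\tilde e_i=-1$ otherwise. In a symmetric equilibrium, these variables are independent with a common distribution function $H$. Draw $\zeta_i$ uniformly from $[H(\tilde e_i-),H(\tilde e_i)]$, independently across $i$. The $\zeta_i$ are then independent and uniform on $[0,1]$, and ranking by $\zeta_i$ reproduces the effort ranking with uniform tie-breaking.

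A contestant who clears the reserve therefore has $P_i=\mathbb E[\zeta_i^{N-1}\mid\tilde e_i]$. Since $\phi$ is convex and nonnegative, Jensen's inequality and the tail formula for expectations give
$$R\le\frac{bN}r\,\mathbb E[\phi(\zeta_1^{N-1})]=\frac{bN}r\int_0^{\mathrm e^{-rE}}\frac{1-(1-y)^{1/(N-1)}}y\,dy.$$
The numerator is convex and vanishes at zero, so the integrand is nondecreasing. The integral is thus at most $\mathrm e^{-rE}$ times the integral over $[0,1]$, and the latter equals $\mathbb E[-\log(1-\zeta_1^{N-1})]$. Finally,
$$N\,\mathbb E[-\log(1-\zeta_1^{N-1})]=\sum_{k\ge1}\frac N{k\,(k(N-1)+1)}\le\sum_{k\ge1}\frac2{k(k+1)}=2,$$
where the termwise inequality is equivalent to $(N-2)(k-1)\ge0$. ∎
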